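# The Price of Consecutive Partitions for Scan Statistics with Quasi-Convex Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting the data by the ratio of count to baseline solves the single-cluster subset scan whenever the score function is quasi-convex. Pehlivanian and Neill showed that this order also yields optimal partitionings into several parts when the score is convex, and noted that quasi-convexity is then no longer enough. We determine how much is lost. Over all continuous quasi-convex scores vanishing at the origin, the worst-case ratio between the best $k$ clusters and the best $k$ consecutive clusters is $(1+o(1))\ln k/\ln\ln k$ as $k\to\infty$. One fixed monotone score attains the lower bound, even when each cluster may consist of any fixed number of intervals. If the score is also subadditive, the ratio is at most 3.

The unbounded loss can be avoided by letting clusters nest. For the same class of scores, we give a dynamic program that uses polynomially many arithmetic operations and score evaluations and returns noncrossing clusters within a factor 12 of the unrestricted optimum. Achieving any fixed factor below 2 is NP-hard for every $k\ge2$.

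**Keywords:** partitioning, subset scan, quasi-convexity, lower bounds, approximation algorithms

## 1 Introduction

A *subset scan* searches $n$ data elements, each carrying a count $x_i$ and a baseline $y_i>0$, for the subset $S$ that maximizes a score $f(\sum_{i\in S}x_i,\sum_{i\in S}y_i)$. The standard example is the Poisson likelihood ratio of Kulldorff (1997). Neill (2012) proved that if $f$ is quasi-convex and increasing in the count, then some optimal subset consists of the elements with the largest ratios $x_i/y_i$. Quasi-convexity is the natural hypothesis for this problem, because it is unaffected by an increasing transformation of the score, and so is the optimal subset.

Pehlivanian and Neill (2023) extended the theory to sums of scores over several disjoint subsets. For convex $f$, they proved that some optimal partitioning into at most $t$ parts is *consecutive* in the order of the ratios, and they computed it by dynamic programming in $O(n^2t)$ time. They obtained a corresponding result for detecting $k=t-1$ clusters against an unscored background. Their footnote 2 points out that quasi-convexity suffices for one cluster but fails for more. This leaves open whether the failure is mild or severe, and whether another efficient method could do better.

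We answer both questions for continuous quasi-convex scores that vanish at the origin. First, we show that restricting to consecutive clusters costs a factor
$$(1+o(1))\frac{\ln k}{\ln\ln k}$$
in the worst case, with matching leading constants in the upper and lower bounds. Allowing a fixed number of intervals per cluster does not change this rate. Subadditivity reduces the loss to at most 3, which covers the positive part of the $z$-score and the nonconvex rational scores. Second, we show that a polynomial-time search over nested clusters is within a factor 12 of optimal for the whole class.

## 2 Multiple cluster scans with quasi-convex scores

Let $H=\mathbb R\times(0,\infty)$ and $\mathcal V=\{1,\dots,n\}$. A dataset consists of points $a_i=(x_i,y_i)\in H$, indexed so that the *priorities* $\pi_i=x_i/y_i$ are nondecreasing. Ties may be ordered arbitrarily. An *interval* is a set $[l,r]=\{l,\dots,r\}$ with $l\le r$, and its *interior* is $[l,r]\setminus\{l,r\}$. We write $s^+=\max(s,0)$.

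**Definition 1.** *A* quasi-convex score *is a continuous function $f:H\to\mathbb R$ whose sublevel sets are convex and which satisfies $f(\varepsilon z)\to0$ as $\varepsilon\downarrow0$, for each $z\in H$.*

This includes every quasi-convex function that is a score function in the sense of Pehlivanian and Neill (2023). Set $F(S)=f(\sum_{i\in S}a_i)$ and $F(\emptyset)=0$.

**Definition 2.** *A* clustering *is a possibly empty family of disjoint nonempty subsets of $\mathcal V$, called clusters. Its* score *is the sum of $F(S)$ over its clusters. It is* consecutive *if every cluster is an interval. It is* noncrossing *if there are no $i_1<i_2<i_3<i_4$ with $i_1,i_3$ in one cluster and $i_2,i_4$ in another.*

Let $\mathrm{OPT}_k$ be the largest score of a clustering with at most $k$ clusters, and let $\mathrm{CON}_k$ be the same maximum over consecutive clusterings. For $f$ nondecreasing in $x$, the multiple cluster algorithm of Pehlivanian and Neill (2023, §6) computes $\mathrm{CON}_k$; see §4.1.

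The two quantities can differ already for $k=2$. Take $f(x,y)=\min\{1,(x-y-1)^+\}$ and the data $(4,3),(6,4),(2,1)$. The clusters $\{1,3\}$ and $\{2\}$ each score 1, while every interval of positive score contains element 2. Hence $\mathrm{OPT}_2=2$ and $\mathrm{CON}_2=1$.

Earlier structural results concern exact optimality. Chakravarty et al. (1982) treat additive objectives with a convex summand. Barnes et al. (1992) and Hwang and Rothblum (1996) assume forms of quasi-convexity of the *whole* objective, which a sum of quasi-convex terms need not have. Boros and Hwang (1996) give conditions under which nested partitions are exactly optimal. Ratios analogous to $\mathrm{OPT}_k/\mathrm{CON}_k$ are studied in resource allocation as a price of connectivity (Bei et al., 2024), but there the order of the items is not determined by the valuations.

When $f$ depends only on a single additive size, our problem is a form of bin covering. For one threshold, filling bins in any given order loses at most a factor 2 (Assmann et al., 1984). For arbitrary thresholds and profits, constant-factor algorithms are known (Hellwig and Souza, 2011; see also arXiv:2612.30992). Those algorithms give each item one size for all bins. For a general quasi-convex score, each cluster measures the elements by its own linear form, which may take negative values and is not given to the algorithm.

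## 3 The price of consecutiveness

**Definition 3.** *The* price of consecutiveness *$\rho(k)$ is the least number such that $\mathrm{OPT}_k\le\rho(k)\,\mathrm{CON}_k$ for all quasi-convex scores and all datasets.*

Our main results are the following two bounds, proved in §4 and §5.

**Theorem 1.** *For every quasi-convex score, every dataset, every $k\ge1$ and every $\theta>0$,*
$$\mathrm{OPT}_k\le\frac{\ln k+2(e^\theta-1)}{\theta}\,\mathrm{CON}_k .$$

**Theorem 2.** *There is a nonnegative quasi-convex score $f_*$, nondecreasing in $x$ and nonincreasing in $y$, with the following property. Fix $d\ge1$. For all large $k$, there is a dataset of positive integers with distinct priorities, and a partitioning of $\mathcal V$ into at most $k$ clusters, whose score is positive and at least*
$$(1-o(1))\frac{\ln k}{\ln\ln k}$$
*times the score of every clustering in which each cluster is a union of at most $d$ intervals. The latter clusterings may have any number of clusters.*

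**Corollary 1.** *As $k\to\infty$, $\rho(k)=(1+o(1))\ln k/\ln\ln k$.*

*Proof.* Take $e^\theta=\ln k/\ln\ln k$ in Theorem 1 and $d=1$ in Theorem 2. □

The loss is bounded if $f$ is *subadditive*, meaning that $f(z+z')\le f(z)+f(z')$ on $H$.

**Theorem 3.** *For every subadditive quasi-convex score, every dataset and every $k\ge1$, we have $\mathrm{OPT}_k\le3\,\mathrm{CON}_k$.*

Corollary 2 of Pehlivanian and Neill (2023) treats the rational scores $x^\alpha y^{-\beta}$ with $\alpha-\beta\ge1$. Theorem 3 gives a guarantee in the remaining range.

**Corollary 2.** *The bound $\mathrm{OPT}_k\le3\,\mathrm{CON}_k$ holds for $f(x,y)=(x^+)^\alpha y^{-\beta}$ with $\beta>0$ and $0<\alpha-\beta<1$, and for $f(x,y)=(x-y)^+/\sqrt y$.*

*Proof.* Both scores have the form $(y\phi(x/y))^\gamma$ with $\phi\ge0$ convex and $0<\gamma<1$. In the first case take $\gamma=\alpha-\beta$ and $\phi(q)=(q^+)^{\alpha/\gamma}$. In the second take $\gamma=1/2$ and $\phi(q)=((q-1)^+)^2$. The function $y\phi(x/y)$ is convex and positively homogeneous, hence subadditive. Composing it with the increasing subadditive map $s\mapsto s^\gamma$ gives a subadditive quasi-convex score. □

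## 4 A geometric proof of the upper bounds

We first replace each cluster by a linear constraint. For a linear form $u$ on $\mathbb R^2$, write $u(i)=u(a_i)$ and $u(S)=\sum_{i\in S}u(i)$. Note that
$$u(i)=y_i\,u(\pi_i,1),\tag{1}$$
where $u(\pi,1)$ is affine in $\pi$. So a form that is nonnegative (or positive) at both ends of an interval is nonnegative (or positive) throughout it.

**Lemma 1.** *Let $f$ be a quasi-convex score and let $F(S)>0$. There is a linear form $u$ with $u(S)=1$ such that $u(T)\ge1$ implies $F(T)\ge F(S)$ for all $T\subseteq\mathcal V$. If $f$ is nondecreasing in $x$, then $u$ is also nondecreasing in $x$.*

*Proof.* Let $z=\sum_{i\in S}a_i$ and $K=\{\zeta\in H:f(\zeta)<f(z)\}$. The set $K$ is open and convex, excludes $z$, and contains $\varepsilon z$ for small $\varepsilon>0$. By separation, some linear form satisfies $u(\zeta)<u(z)$ for all $\zeta\in K$. Taking $\zeta=\varepsilon z$ shows that $u(z)>0$, so we may normalize to $u(z)=1$. Any point with $u\ge1$ then lies outside $K$. If $f$ is nondecreasing in $x$, then $K$ contains a ray in direction $(-1,0)$, which forces $u(1,0)\ge0$. □

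We call $u$ a *supporting form* of $S$. Call two subsets of $\mathcal V$ *separated* if one of them is empty, or if the maximum of one is at most the minimum of the other. Separated sets may share one element.

The next proposition untangles a family of clusters while confining each to a prescribed set of eligible elements. Its proof is a fractional exchange argument of the classical Neyman–Pearson type.

**Proposition 1.** *Let $S_1,\dots,S_m$ be disjoint, let $u_j$ be linear forms with $u_j(S_j)=1$, and let $S_j\subseteq E_j\subseteq\mathcal V$. There are sets $T_j\subseteq E_j$, not necessarily disjoint, such that*

*(i) $u_j(i)\ge0$ for all $i\in T_j$, and $u_j(T_j)\ge1$;*

*(ii) $T_j\cap E_h$ and $T_h\cap E_j$ are separated whenever $j\ne h$.*

*Proof.* Suppose first that the priorities are distinct and that the forms are pairwise linearly independent. Minimize $\sum_{i,j}z_{ij}$ subject to
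$$z_{ij}\ge0,\qquad z_{ij}=0\ \ (i\notin E_j),\qquad \sum_jz_{ij}\le1,\qquad \sum_iz_{ij}u_j(i)\ge1 .$$
The feasible set is compact, and the sets $S_j$ give a feasible point. Fix a minimizer and put $T_j=\{i:z_{ij}>0\}$. Minimality gives $u_j(i)>0$ on $T_j$. Since $z_{ij}\le1$, (i) follows.

Fix $j\neq h$, and put $A=T_j\cap E_h$ and $B=T_h\cap E_j$. For $b\in B$, the form
$$\ell_b=u_h(b)\,u_j-u_j(b)\,u_h$$
is nonzero and vanishes at $a_b$. By (1), it has one strict sign on the elements before $b$ and the opposite strict sign on those after $b$. We claim that
$$\ell_b(i)\ge0\quad\text{whenever } i\in A,\ b\in B,\ u_j(b)>0.\tag{2}$$
If this fails, then $i\ne b$ and we can choose $\gamma>0$ with
$$\frac{u_j(i)}{u_j(b)}<\gamma<\frac{u_h(i)}{u_h(b)}.$$
Transfer a small amount $\varepsilon$ of element $i$ from $j$ to $h$, and an amount $\gamma\varepsilon$ of element $b$ from $h$ to $j$. This respects eligibility and preserves the total use of each element. It strictly increases the left side of the last constraint for both $j$ and $h$. We can then scale down the variables $z_{\cdot j}$ slightly, contradicting minimality. This proves (2).

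If some $b\in B$ lay strictly between two elements of $A$, then $u_j(b)>0$ by (1), and (2) would contradict the sign change of $\ell_b$. By symmetry, no element of $A$ lies strictly between two elements of $B$. Moreover $|A\cap B|\le1$. Indeed, for distinct $i,b\in A\cap B$, (2) would give both $\ell_b(i)\ge0$ and $-\ell_b(i)=\ell_i(b)\ge0$, although $\ell_b(i)\ne0$.

Now suppose $A$ and $B$ are not separated, so that $\min A<\max B$ and $\min B<\max A$. The preceding paragraph forces $\min A=\min B$ and $\max A=\max B$. These are two distinct common elements, a contradiction. This proves (ii).

In the general case, approximate the data by datasets with strictly increasing priorities. Approximate the forms by pairwise independent forms, normalized so that $u_j(S_j)=1$ on the perturbed data. Some tuple $(T_1,\dots,T_m)$ occurs for infinitely many terms of the approximating sequence. It satisfies (ii), and the weak inequalities in (i) pass to the limit. □

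**Proposition 2.** *Let $f$ be a quasi-convex score, and let $S_1,\dots,S_m\subseteq E$ be disjoint sets of positive score. There are intervals $I_j=[l_j,r_j]$ with $r_j\in E$ and $F(I_j)\ge F(S_j)$ such that the sets $I_j\setminus\{r_j\}$ are disjoint.*

*Proof.* Apply Proposition 1 with supporting forms and with every $E_j=E$. Let $I_j=[\min T_j,\max T_j]$. By (1), $u_j$ is nonnegative on $I_j$, so $u_j(I_j)\ge1$ and $F(I_j)\ge F(S_j)$. Disjointness follows because the sets $T_j$ are pairwise separated. □

The case $m=1$ gives $\mathrm{OPT}_1=\mathrm{CON}_1$. In particular, $\mathrm{CON}_k=0$ implies $\mathrm{OPT}_k=0$. In the next two proofs we therefore assume that $C=\mathrm{CON}_k>0$ and put $\lambda=C/k$. We also fix an optimal clustering $\{S_j\}$ with scores $w_j=F(S_j)\in(0,C]$.

*Proof of Theorem 1.* We begin by assigning prices to the elements. Let $D_i$ be the maximum of $\sum_I(F(I)-\lambda)$ over all families of disjoint intervals in $[1,i]$, including the empty family, and let $D_0=0$. Put $p_i=D_i-D_{i-1}\ge0$ and $p(S)=\sum_{i\in S}p_i$. Since $D_r\ge D_{l-1}+F([l,r])-\lambda$, every interval satisfies
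$$F(I)\le\lambda+p(I).\tag{3}$$
A family attaining $D_n$ may be chosen so that all its members score more than $\lambda$. It then has fewer than $k$ members, since $k$ of them would score more than $C$. Hence $p(\mathcal V)=D_n\le C$.

Let $q_j=\lambda+\max_{i\in S_j}p_i$. The clusters are disjoint, so
$$\sum_jq_j\le k\lambda+p(\mathcal V)\le2C.\tag{4}$$

Fix $s>0$. Apply Proposition 2 to the clusters with $q_j\le s<w_j$, taking $E=\{i:\lambda+p_i\le s\}$. By (3), each of these clusters satisfies
$$w_j\le\lambda+p_{r_j}+p(I_j\setminus\{r_j\})\le s+p(I_j\setminus\{r_j\}).$$
The sets on the right are disjoint, and so
$$\sum_{j:\,q_j\le s}(w_j-s)^+\le C.\tag{5}$$
The left side of (5) vanishes for $s<\lambda$ and for $s\ge C$. Integrating against $ds/s$ gives
$$\sum_j\int_{q_j}^\infty\frac{(w_j-s)^+}{s}\,ds\le C\ln\frac C\lambda=C\ln k .$$
The $j$th integral is at least
$$\int_{q_j}^{e^\theta q_j}\frac{w_j-s}{s}\,ds=\theta w_j-(e^\theta-1)q_j .$$
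Together with (4), this yields $\theta\,\mathrm{OPT}_k\le C\ln k+2C(e^\theta-1)$. □

*Proof of Theorem 3.* Let $E=\{i:f(a_i)\le\lambda\}$. Singletons are intervals, so fewer than $k$ elements lie outside $E$, and their scores sum to at most $C$. Subadditivity gives
$$\mathrm{OPT}_k\le C+\sum_jF(S_j\cap E).$$
Drop the nonpositive terms from this sum and apply Proposition 2 to the remaining sets $S_j\cap E$. By subadditivity again,
$$F(S_j\cap E)\le F(I_j)\le F(I_j\setminus\{r_j\})+\lambda .$$
The nonempty sets $I_j\setminus\{r_j\}$ form a consecutive clustering with at most $k$ clusters. Therefore $\mathrm{OPT}_k\le C+C+k\lambda=3C$. □

### 4.1 Consequences for the consecutive dynamic program

Suppose that $f$ is nondecreasing in $x$. By Lemma 1 and (1), an interval of positive score has a supporting form that is positive at every later element. Extending the interval to the right therefore cannot bring its score below the original value. It follows that, when $\mathrm{CON}_k>0$, it is attained by at most $k$ intervals that tile a suffix of $\mathcal V$. These are exactly the clusterings searched in §6 of Pehlivanian and Neill (2023).

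The same rate holds for their risk partitioning objective, in which every part is scored.

**Corollary 3.** *Over nonnegative quasi-convex scores that are nondecreasing in $x$, the worst-case ratio between the best partitioning of $\mathcal V$ into at most $t$ parts and the best consecutive one is $(1+o(1))\ln t/\ln\ln t$ as $t\to\infty$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, dropping a lowest-scoring cluster gives
$$\mathrm{OPT}_t\le\tfrac t{t-1}\mathrm{OPT}_{t-1}\le\tfrac t{t-1}\rho(t-1)\,\mathrm{CON}_{t-1}.$$
Take a tiling of a suffix that attains $\mathrm{CON}_{t-1}$. Adding the remaining prefix, if it is nonempty, gives a consecutive partitioning of at least the same score. Now apply Corollary 1. □

## 5 A matching lower bound

The construction arranges elements of $L$ very different sizes like the marks on a ruler. An unrestricted clustering groups equal sizes together and collects nearly the same total score from each size. An interval can collect from only one size at a time, because it wastes all the smaller elements between its large ones.

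Let $s_m=2^{2^m}$, so that $s_{m+1}=s_m^2$. Define $\psi:\mathbb R\to\mathbb R$ to be $0$ on $(-\infty,s_1-1]$, to be $m!$ on $[s_m,s_{m+1}-1]$ for $m\ge1$, and to be linear across the remaining unit gaps. Set
$$f_*(x,y)=\psi(x-y).$$
Since $\psi$ is continuous, nondecreasing and zero near the origin, $f_*$ is a quasi-convex score with the required monotonicity.

Any sequence of positive integers $\delta_1,\dots,\delta_n$ occurs as the sequence of *excesses* $x_i-y_i$ of a dataset. Indeed, the choice
$$y_i=(n+1-i)\,\delta_i,\qquad x_i=y_i+\delta_i\tag{6}$$
gives strictly increasing priorities $1+1/(n+1-i)$. A cluster then scores $\psi$ of its total excess.

*Proof of Theorem 2.* Let $L\ge2$, let $B>d$ be a power of two, and put
$$M=LB^2,\qquad N=B\,(M+L)!,\qquad n=\frac{N}{(M+1)!}.$$
Since $M\ge8$, we have
$$n\le(2M)^L\le2^{M^2}<s_M.\tag{7}$$
Give element $i$ the *position* $i\cdot(M+1)!\in(0,N]$. Its *level* is the largest $m\in\{M+1,\dots,M+L\}$ such that $m!$ divides its position. Give each element of level $m$ the integer excess $s_m/B$, and define the data by (6).

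The number of elements of level $m$ is $n_m=N/m!-N/(m+1)!$ for $m<M+L$, and $n_{M+L}=B$. Each $n_m$ is therefore divisible by $B$, and
$$\Bigl(1-\frac1M\Bigr)\frac N{m!}\le n_m\le\frac N{m!}.$$

*An unrestricted partitioning.* Divide the elements of each level into groups of $B$. A group of level $m$ has excess $s_m$ and scores $m!$. This partitions $\mathcal V$ into $n/B\le(2M)^L$ clusters, with total score
$$\sum_m\frac{n_m\,m!}{B}\ge L\Bigl(1-\frac1M\Bigr)\frac NB.\tag{8}$$

*Clusters made of few intervals.* Consider any clustering whose clusters are unions of at most $d$ intervals. Let $S$ be one of its clusters, and let $m$ be the highest level in $S$. By (7), the excess of $S$ is less than $s_m^2=s_{m+1}$, so $F(S)\le m!$. Also by (7), the elements of $S$ below level $m$ have total excess at most $n s_{m-1}/B<s_m/B$.

Case 1: $S$ has fewer than $B$ elements of level $m$. Its excess is an integer less than $s_m$, so $F(S)\le(m-1)!$. Charge this amount to one of its elements of level $m$. No element is charged twice, so all clusters in this case together score at most
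$$\sum_mn_m\,(m-1)!\le\sum_m\frac Nm\le\frac{LN}M=\frac N{B^2}.$$

Case 2: $S$ has at least $B$ elements of level $m$. Define the length of an interval to be the difference between its last and first positions. An interval containing $c$ elements of level $m$ has length at least $(c-1)\,m!$. The at most $d$ maximal intervals of $S$ thus have total length at least $(B-d)\,m!\ge(B-d)F(S)$. The maximal intervals of all the clusters are disjoint, so their lengths sum to at most $N$. All clusters in this case therefore together score at most $N/(B-d)$.

Comparing with (8), the ratio of the two scores is at least
$$\frac{L\,(1-1/M)}{B/(B-d)+1/B}.\tag{9}$$
For large $L$, let $B$ be the power of two in $(\ln L,2\ln L]$. Then (9) equals $(1-o(1))L$, and $k_L=(2M)^L$ satisfies $\ln k_L=(1+o(1))L\ln L$. Given $k$, choose the largest $L$ with $k_L\le k$. Then $L=(1+o(1))\ln k/\ln\ln k$, as required. □

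## 6 Efficient approximation by noncrossing clusterings

Theorem 2 rules out a constant-factor guarantee for any method whose clusters have boundedly many pieces. A noncrossing clustering lets a cluster have many holes, each occupied by other clusters. This freedom is enough.

**Theorem 4.** *There is a deterministic algorithm that, given a dataset, an integer $k\ge1$ and an evaluation oracle for a quasi-convex score, returns a noncrossing clustering with at most $k$ clusters and score at least $\mathrm{OPT}_k/12$. It uses $O(n^{10}k^2)$ arithmetic operations, comparisons and score evaluations.*

No Lipschitz bound is assumed, so an arbitrarily small rounding error could destroy the score of a cluster. We therefore first construct a nested solution in which every cluster with holes has some slack. The dynamic program then spends that slack on rounding.

### 6.1 A nested family with slack

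Let $Q$ be the largest score of a clustering consisting of at most $k$ singletons. Call a family of intervals *nested* if any two are disjoint or one lies in the interior of the other.

**Proposition 3.** *For every quasi-convex score and every dataset, there is a nested family $\mathcal L$ of at most $k$ intervals, with a number $v_I>0$ and a linear form $u_I$ for each $I\in\mathcal L$, such that:*

*(i) $u_I$ is nonnegative on $I$, and $u_I(T)\ge1$ implies $F(T)\ge v_I$;*

*(ii) if $U_I$ is the union of the members of $\mathcal L$ properly contained in $I$, then, with $\max\emptyset=0$,*
$$u_I(I\setminus U_I)\ge1+\max_{i\in U_I}u_I(i);$$

*(iii) $\displaystyle\frac3{4\ln4}\,\mathrm{OPT}_k\le\frac73\,Q+4\sum_{I\in\mathcal L}v_I$.*

*Proof.* Take an optimal clustering $\{S_j\}$ with scores $w_j>0$ and supporting forms $u_j$. We use the standard device of rounding to a randomly shifted geometric grid. For $\tau\in[0,1)$, let the *value* $v_j$ be the largest number $4^{m+\tau}\le w_j$ with $m\in\mathbb Z$. For uniformly random $\tau$, the mean of $v_j/w_j$ is $\int_0^14^{-s}ds=3/(4\ln4)$. Fix $\tau$ such that
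$$\sum_jv_j\ge\frac3{4\ln4}\,\mathrm{OPT}_k,\tag{10}$$
and put $E_j=\{i:f(a_i)<v_j\}$. We discard indices $j$ in four steps.

*Step 1.* Discard $j$ if $S_j\not\subseteq E_j$. Each discarded cluster contains its own element of score at least $v_j$, so the discarded values sum to at most $Q$.

Apply Proposition 1 to the remaining clusters, and let $I_j=[l_j,r_j]=[\min T_j,\max T_j]$. As before, $u_j$ is nonnegative on $I_j$ and $F(I_j)\ge v_j$. Since $l_j\in E_j$, it follows that $l_j<r_j$. If $j\ne h$ and $v_j=v_h$, then $E_j=E_h$, so $r_j\le l_h$ or $r_h\le l_j$.

*Step 2.* Discard $j$ if $I_j\not\subseteq E_j$, and charge $v_j$ to one element $i\in I_j\setminus E_j$. This element is interior to $I_j$. Intervals of equal value have disjoint interiors, so $i$ is charged at most once for each grid value not exceeding $f(a_i)$. Its total charge is therefore at most $\frac43f(a_i)$. At most $k$ elements are charged, so this step discards value at most $\frac43Q$.

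*Step 3.* For each value, list the surviving intervals from left to right and keep the first, third, fifth, and so on. This retains at least half of the remaining value. Since $l_j<r_j$ for every $j$, surviving intervals of equal value are now disjoint.

*Step 4.* For each survivor $j$, form $T_j^+$ by adding to $T_j$ an element of $I_j\setminus T_j$ that maximizes $u_j$. If $I_j=T_j$, add nothing. We claim that for each value $v<v_j$, at most three surviving intervals of value $v$ meet $T_j^+$.

To see this, let $A=\{i\in T_j:f(a_i)<v\}$, and let $h$ be a survivor of value $v$. Then $T_j\cap E_h=A$ and $T_h\cap E_j=T_h$, so $A$ and $T_h$ are separated. Step 2 ensures that $I_h\subseteq E_h$, so $I_h\cap T_j\subseteq A$. Consequently, if $I_h$ meets $T_j$, it contains $\min A$ or $\max A$. Since the intervals of value $v$ are disjoint, at most two of them meet $T_j$, and at most one more contains the added element. This proves the claim.

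Process the survivors in order of decreasing value. Select $h$ unless $I_h$ meets $T_j^+$ for some already selected $j$ of larger value. By the claim, a selected $j$ blocks total value at most
$$3\Bigl(\frac{v_j}4+\frac{v_j}{16}+\cdots\Bigr)=v_j .$$
So the selection retains at least half of the value that survived Step 3.

Let $\mathcal L$ consist of the selected intervals, with their values and forms. Property (i) holds by construction, and (iii) follows from (10) and the four steps. If $j$ and $h$ are selected and $v_h<v_j$, then $I_h$ avoids $T_j^+$, which contains both ends of $I_j$. So $I_h$ is disjoint from $I_j$ or lies in its interior. Thus $\mathcal L$ is nested, and every member properly contained in $I_j$ has smaller value. It follows that $U_{I_j}\subseteq I_j\setminus T_j^+$. Property (ii) now follows from $u_j(T_j)\ge1$ and the choice of the added element. □

### 6.2 The dynamic program

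The algorithm does not know the forms $u_I$. It instead tracks two quantities that control all the relevant forms at once. For $i\in I=[l,r]$, define
$$\xi_i=y_i(\pi_i-\pi_l),\qquad\eta_i=y_i(\pi_r-\pi_i)$$
if $\pi_l<\pi_r$, and $\xi_i=\eta_i=y_i$ otherwise. By (1) and linear interpolation, every form $u$ that is nonnegative on $I$ satisfies
$$u(i)=\mu\xi_i+\nu\eta_i\qquad(i\in I)\tag{11}$$
for some $\mu,\nu\ge0$.

We round these quantities in the manner of knapsack approximation schemes (Ibarra and Kim, 1975). Given thresholds $\xi^*,\eta^*\ge0$, call an interior element $i$ of $I$ *admissible* if $\xi_i\le\xi^*$ and $\eta_i\le\eta^*$. Give it the *cost*
$$\bigl(\lceil2n\xi_i/\xi^*\rceil,\ \lceil2n\eta_i/\eta^*\rceil\bigr),$$
with the convention $0/0=0$. Every set of admissible elements has total cost in $\{0,\dots,2n^2\}^2$.

For each interval $I$ and each $m\in\{0,\dots,k\}$, Algorithm 1 stores a clustering $P(I,m)$ of at most $m$ subsets of $I$, together with its score $G(I,m)$.

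**Algorithm 1.** Process the intervals $I=[l,r]$ in order of increasing size. For each $m$, let $P(I,m)$ be a highest-scoring clustering among the following candidates. At the end, return $P(\mathcal V,k)$.

1. *Base.* The empty clustering and, if $m\ge1$, the clustering $\{I\}$.
2. *Split.* The clusterings $P([l,i],m')\cup P([i+1,r],m-m')$, for $l\le i<r$ and $0\le m'\le m$.
3. *Nest*, if $m\ge1$. Consider each $\xi^*\in\{\xi_i:i\in I\}$, each $\eta^*\in\{\eta_i:i\in I\}$, and each cost vector $c\in\{0,\dots,2n^2\}^2$. Maximize $\sum_hG(J_h,m_h)$ over disjoint intervals $J_h$ of admissible elements with total cost $c$, and over budgets with $\sum_hm_h\le m-1$. If this is feasible, one maximizer gives the candidate
$$\Bigl\{I\setminus\bigcup_hJ_h\Bigr\}\cup\bigcup_hP(J_h,m_h).$$

*Proof of Theorem 4.* Every candidate is noncrossing, by induction on $|I|$.

For fixed $(I,\xi^*,\eta^*)$, one left-to-right dynamic program solves all the maximizations in the nest step. Its state records the current position, the accumulated cost and the budget used, giving $O(n^5k)$ states. A transition either skips an element or appends an admissible interval with a budget, giving $O(nk)$ transitions per state. Recovering and scoring the $O(n^4k)$ candidates takes $O(n)$ operations each. There are $O(n^4)$ triples $(I,\xi^*,\eta^*)$, so the total is $O(n^{10}k^2)$.

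The base and split steps alone give $G(\mathcal V,k)\ge Q$. Let $\mathcal L$ be the family from Proposition 3. We prove by induction on $|I|$ that
$$G(I,m)\ge\sum_{J\in\mathcal L,\ J\subseteq I}v_J\tag{12}$$
whenever $m$ is at least the number of terms in the sum. If the sum is empty, the empty clustering suffices.

Suppose the sum is nonempty and $I\notin\mathcal L$. Cut $I$ just after the largest member of $\mathcal L$ that lies in $I$ and contains $l$, or just after $l$ if there is none. No member lying in $I$ crosses this cut, so the split step gives (12).

Suppose instead that $I\in\mathcal L$, and write $u=u_I$ and $U=U_I$. If $U$ is empty, the candidate $\{I\}$ scores at least $v_I$. Otherwise, take $\xi^*=\max_{i\in U}\xi_i$ and $\eta^*=\max_{i\in U}\eta_i$, and let $c$ be the total cost of $U$. The maximal members of $\mathcal L$ properly contained in $I$ are feasible in the nest step, when each is given a budget equal to the number of members it contains. By induction, the family chosen by the algorithm therefore satisfies
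$$\sum_hG(J_h,m_h)\ge\sum_{J\in\mathcal L,\ J\subsetneq I}v_J .$$
Let $U'$ be its union. Since $U'$ and $U$ have the same cost,
$$\sum_{i\in U'}\xi_i\le\frac{\xi^*c_1}{2n}\le\sum_{i\in U}\xi_i+\frac{\xi^*}2,$$
and likewise for $\eta$. By (11), each of $\mu\xi^*$ and $\nu\eta^*$ is at most $\max_{i\in U}u(i)$. Hence
$$u(U')\le u(U)+\frac{\mu\xi^*+\nu\eta^*}2\le u(U)+\max_{i\in U}u(i).$$
Proposition 3(ii) gives $u(I\setminus U')\ge1$, and so $F(I\setminus U')\ge v_I$. This proves (12).

Finally, Proposition 3(iii) yields
$$\mathrm{OPT}_k\le\frac{4\ln4}3\Bigl(\frac73+4\Bigr)G(\mathcal V,k)=\frac{76\ln4}9\,G(\mathcal V,k)\le12\,G(\mathcal V,k).\qquad\square$$

### 6.3 Hardness of approximation

Some constant loss is unavoidable unless P = NP. The following is the standard bin covering reduction from Partition (Karp, 1972), adapted to the fixed score of §5.

**Theorem 5.** *Fix $k\ge2$ and $0<\varepsilon<1$. For the score $f_*$ and positive integer data written in binary, it is NP-hard to find a clustering with at most $k$ clusters and score at least $\mathrm{OPT}_k/(2-\varepsilon)$.*

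*Proof.* Take a Partition instance consisting of positive integers with sum $2D$. Let $m$ be the least integer with $m\ge2k/\varepsilon$ and $s_m>2D$. Then $s_m$ is at most the larger of $4D^2$ and a constant. Append two copies of $s_m-D$, and use the resulting numbers as excesses in (6).

The total excess is $2s_m<s_{m+1}$. A cluster therefore scores $m!$ if its excess is at least $s_m$, and at most $(m-1)!$ otherwise. Two disjoint clusters of the first kind must each have excess exactly $s_m$. Each must then contain exactly one appended element, because $2(s_m-D)>s_m$. So two such clusters exist if and only if the Partition instance is solvable.

In the solvable case $\mathrm{OPT}_k\ge2\,m!$. Otherwise $\mathrm{OPT}_k\le m!+k\,(m-1)!\le(1+\varepsilon/2)\,m!$. Since $(2-\varepsilon)(1+\varepsilon/2)<2$, the stated approximation would distinguish the two cases. □

For $k=2$ this is tight, since the best single cluster scores at least $\mathrm{OPT}_2/2$.

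## 7 Conclusions

When convexity is weakened to quasi-convexity, the consecutive partitions property survives in approximate form, with worst-case factor $(1+o(1))\ln k/\ln\ln k$. No fixed number of intervals per cluster improves this rate. Subadditivity makes the factor at most 3. Without subadditivity, noncrossing clusters achieve a factor 12 with polynomially many operations and score evaluations.

The extremal score is a purpose-built staircase evaluated on very large counts, so the lower bound describes the limits of the hypothesis rather than typical data. It does not affect the convex likelihood ratio scores, for which the consecutive dynamic program is exact. We do not claim that the constants 3 and 12 are optimal, and Algorithm 1 is too slow for routine use. It remains open whether the factor 2 of Theorem 5 can be achieved in polynomial time for all $k$ and all quasi-convex scores.
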